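# A Short Correctness Proof for External Source Inlining

Claude

*Autonomous unpublished manuscript*

**Abstract.** HEX-programs are answer set programs whose rules may query external sources. Redl showed that an external atom of a ground HEX-program can be *inlined*, i.e., replaced by ordinary disjunctive rules, if a complete family of support sets for it is given. Under the FLP semantics, the answer sets before and after inlining correspond one-to-one. In this paper we give a short, self-contained proof of this theorem for the unchanged encoding. It rests on one lemma about classical models, which is applied once to the program and once to its reduct. The same argument covers arbitrary complete families and both positive and negated external atoms.

*Keywords:* Answer Set Programming, HEX-Programs, Inlining, Support Sets, Saturation

## 1 Introduction

HEX-programs (Eiter et al. 2005) add *external atoms* to answer set programs. The truth value of such an atom is supplied by an outside source, and it may depend nonmonotonically on atoms that the program derives from it. A source can be described by *support sets* (Eiter et al. 2014), which are conditions on its input that guarantee a truth value. Given a complete family of support sets, Redl (2017; 2018) replaces an external atom of a ground program by ordinary rules. His main theorem says that this *inlining* preserves the answer sets one-to-one, up to auxiliary atoms.

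The original proof first assumes that every support set fixes all input atoms. For this case it verifies modelhood and minimality in both directions, and then uniqueness. A second equivalence proof, about merging rules, is iterated to reach other families. For a closely related encoding of aggregates, Alviano et al. (2015) work with least extensions to the auxiliary atoms. These depend on two assignments, the candidate answer set and a subset of it.

In this paper we give a **proof of the inlining theorem from one lemma about classical models**. If the inlined literal is true in a candidate, then the reduct of the encoding behaves like the encoding of the reduct. If it is false, then the auxiliary rules act as facts. Hence the lemma need not mention reducts or answer sets, and a single extension of each assignment suffices.

Our **contribution** is the proof; the encoding and the theorem are Redl's. The proof

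1. **treats every complete family directly**, without expanding or merging support sets,
2. **obtains modelhood, minimality and uniqueness from the same lemma**, and
3. **treats positive and negated external atoms together**.

Section 2 fixes the notation, and the rest is organized as follows:

- Section 3 recalls the encoding and states the lemma and the theorem.
- Section 4 discusses the scope of the result and related work.
- Appendix A contains the proofs, which use no result from the literature.

## 2 Preliminaries

All programs are ground. An *assignment* is a set $Y$ of ordinary atoms, and $Y\models a$ means $a\in Y$.

**HEX-Programs.** An *external atom* $e=\&g[\mathbf p](\mathbf c)$ has a truth value under every assignment. This value depends only on its *input atoms*, those whose predicate is listed in $\mathbf p$. A *body literal* is an ordinary or external atom $b$, or its negation $\mathit{not}\,b$, which holds iff $b$ does not. We call $e$ and $\mathit{not}\,e$ *external literals*. A *HEX-program* is a set of rules
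$$a_1\vee\dots\vee a_k\leftarrow \ell_1,\dots,\ell_n\qquad(k,n\ge 0)$$
with ordinary atoms $a_i$ and body literals $\ell_j$. It is *ordinary* if it has no external atoms. An assignment satisfies a rule if it contains some $a_i$ or falsifies some $\ell_j$. It is a *(classical) model* of a program if it satisfies all its rules.

**Definition 1** (Faber et al. 2011; Eiter et al. 2005). The *FLP-reduct* $fP^Y$ consists of the rules of $P$ whose bodies hold under $Y$. We call $Y$ an *answer set* of $P$ if it is a $\subseteq$-minimal model of $fP^Y$.

An answer set $Y$ is a model of $P$, since it falsifies the bodies of all rules outside the reduct. It also contains only head atoms of $P$: every rule of $fP^Y$ has a head atom in $Y$, so the head atoms in $Y$ already form a model of $fP^Y$.

**Support Sets.** Let $A$ be a set of ordinary atoms, and let $S$ be a set of literals $a$ or $\neg a$ with $a\in A$. An assignment $X$ *matches* $S$ if it contains every atom $a\in S$ and no atom $a$ with $\neg a\in S$.

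**Definition 2.** A family $\mathcal S$ of such sets is a *complete family of support sets* for an external literal $\ell$ over $A$ if, for all $X\subseteq A$, we have $X\models\ell$ iff $X$ matches some $S\in\mathcal S$.

Redl's complete *positive* families for $e$ have this property for $\ell=e$. His complete *negative* families have it for $\ell=\mathit{not}\,e$.

## 3 Correctness of External Source Inlining

We fix the following data:

- a HEX-program $P$, and a set $A$ of ordinary atoms that includes those of $P$;
- an external literal $\ell$ of $P$, and a complete family $\mathcal S$ for $\ell$ over $A$;
- a set $I\subseteq A$ that contains every atom occurring negated in $\mathcal S$.

In Redl's setting, $A$ is the set of atoms of $P$, the set $I$ consists of the input atoms of $\ell$ among them, and the support sets are over $I$.

Let $x$, $\bar x$ and $\bar a$ (for $a\in I$) be distinct *new* atoms, meaning that they lie outside $A$ and are not input to any external atom of $P$. For $J\subseteq I$ we write $\overline J=\{\bar a\mid a\in J\}$. As answer sets contain only head atoms, we consider only assignments $Z$ made of atoms from $A$ and new atoms. Each body literal of $P$ then has the same value under $Z$ as under $Z\cap A$.

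### 3.1 Encoding and Observations

**Definition 3** (Inlining; Redl 2018, Definitions 6 and 7). For $T\subseteq P$, let $T|_{\ell\to x}$ result from $T$ by substituting $x$ for $\ell$ wherever $\ell$ is a member of a rule body. The program $P_{[\ell]}$ consists of $P|_{\ell\to x}$ and the rules

$$
\begin{aligned}
x&\leftarrow\{a\in A\mid a\in S\}\cup\{\bar a\mid\neg a\in S\} &&\text{for } S\in\mathcal S, &&(1)\\
\bar a&\leftarrow x &&\text{for } a\in I, &&(2)\\
\bar a&\leftarrow \mathit{not}\,a &&\text{for } a\in I, &&(3)\\
a\vee\bar a&\leftarrow \mathit{not}\,\bar x &&\text{for } a\in I, &&(4)\\
\bar x&\leftarrow \mathit{not}\,x. && &&(5)
\end{aligned}
$$

Rules (3) and (4) supply the same clause $a\vee\bar a$ on different occasions. Classically, (3) is this clause and (4) is redundant. In the reduct wrt. a candidate without $\bar x$, rule (3) may be lost, but (4) takes its place. This suggests studying the program that simply contains the clause.

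**Definition 4** (Core). For $T\subseteq P$, the *core* $C(T)$ consists of $T|_{\ell\to x}$, the rules (1) and (2), and the rules $a\vee\bar a\leftarrow$ for $a\in I$.

### 3.2 Reduction to Classical Models

For $X\subseteq A$, let $X'=X\cup\overline{I\setminus X}$. Completeness of $\mathcal S$ then reads

$$X\models\ell\quad\text{iff}\quad X'\text{ contains the body of some rule (1).}\tag{6}$$

We extend $X$ to

$$X^*=\begin{cases}X\cup\overline I\cup\{x\}&\text{if }X\models\ell,\\ X'&\text{otherwise.}\end{cases}$$

The following lemma says that $X$ extends to a model of $C(T)$ exactly if it is a model of $T$, and that $X^*$ is then the least such extension.

**Lemma 1.** Let $T\subseteq P$ and $X\subseteq A$.

(i) If $X\models T$, then $X^*\models C(T)$.

(ii) If $Z\models C(T)$ and $Z\cap A=X$, then $X^*\subseteq Z$ and $X\models T$.

It remains to account for $\bar x$. For $Y\subseteq A$, let $\hat Y=Y^*$ if $Y\models\ell$, and $\hat Y=Y^*\cup\{\bar x\}$ otherwise.

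**Theorem 1** (Redl 2018). Let $P$ be a ground HEX-program and $\ell$ an external literal of $P$ with a complete family of support sets, and let $A$ and $I$ be as above. Then $Y\mapsto\hat Y$ is a bijection from the answer sets of $P$ to those of $P_{[\ell]}$. Its inverse is $W\mapsto W\cap A$.

The proof uses Lemma 1 for two choices of $T$. With $T=P$, it shows that every answer set of $P_{[\ell]}$ has the form $\hat Y$. With $T=fP^Y$, it transfers minimality between $Y$ and $\hat Y$. We illustrate the latter with a program of Alviano and Faber (2014).

**Example 1.** Let $e=\&\mathit{eq}[a,b]()$ be true iff $a$ and $b$ have the same value. Take $A=I=\{a,b\}$, $\mathcal S=\{\{a,b\},\{\neg a,\neg b\}\}$ and $P=\{a\leftarrow e;\ b\leftarrow e\}$. The candidate $Y=\{a,b\}$ is not an answer set, because $X=\{a\}$ satisfies $fP^Y=P$. Correspondingly, $\hat Y=\{a,b,\bar a,\bar b,x\}$ is not an answer set of $P_{[e]}$, because $X^*=\{a,\bar b\}$ satisfies its reduct.

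### 3.3 Negated and Multiple External Atoms

For $\ell=e$, Theorem 1 gives Proposition 1 and Corollary 1 of Redl (2018). For $\ell=\mathit{not}\,e$, it gives his Proposition 3. Since $P$ may contain further external literals, the theorem can be iterated.

**Corollary 1.** Let $E$ be a finite set of external literals of $P$, each with a complete family of support sets over $A$. Inline them one after another, using separate new atoms for each. Then $W\mapsto W\cap A$ is a bijection from the answer sets of the resulting program to those of $P$. If $E$ contains all external literals of $P$, the resulting program is ordinary.

## 4 Discussion and Conclusion

**Scope of the Result.** We have reproved the inlining theorem, not its applications, and one of these does not hold as stated. Suppose that two programs have the same answer sets after adding any ordinary program $R$ with head atoms in $\mathcal H$ and body atoms in $\mathcal B$ (Woltran 2008). According to Redl (2018, Section 5.2), this remains so if $R$ may contain external atoms with input from $\mathcal B$.

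**Example 2.** Let $\mathcal H=\{h\}$, $\mathcal B=\{a,b\}$ and
$$P_1=\{a\leftarrow h;\ b\leftarrow h;\ h\leftarrow b;\ \leftarrow\mathit{not}\,h\},\qquad P_2=P_1\cup\{h\leftarrow a\}.$$
After adding $R$, the only possible answer set of either program is $Y=\{a,b,h\}$. The proper subsets of $Y$ that satisfy $fP_1^Y$ are $\emptyset$ and $\{a\}$. For $fP_2^Y$ there is only $\emptyset$.

If $R$ is ordinary and $\emptyset$ violates a rule of $fR^Y$, then so does $\{a\}$. Indeed, that rule has no positive body atom, its negative body holds in all subsets of $Y$, and its head lies in $\{h\}$. So $P_1\cup R$ and $P_2\cup R$ have the same answer sets. However, $R=\{h\leftarrow\&\mathit{eq}[a,b]()\}$ is violated by $\emptyset$ and satisfied by $\{a\}$. For this $R$, the set $Y$ is an answer set of $P_2\cup R$ but not of $P_1\cup R$.

The step that fails comes before inlining. It replaces input atoms by copies defined through rules such as $a'\leftarrow a$, after which $\{a'\}$ is a smaller model of the reduct. Theorem 1 is not affected.

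**Related Work.** The saturation technique behind the encoding is due to Eiter and Gottlob (1995). Alviano and Faber (2014) give a different compilation, for generalized atoms in disjunctive normal form and programs with atomic heads.

The closest argument is that of Alviano et al. (2015) for sum aggregates. Their encoding already has rules (2)–(4), with double negation instead of $\bar x$. The idea of using least extensions to the auxiliary atoms is also theirs, and our $X^*$ corresponds to their $\mathit{ext}(X,X)$. Their Lemma 1 concerns a two-argument extension $\mathit{ext}(J,I)$ with three cases. It makes two separate assertions about reducts, one for candidates and one for their subsets. Here the core lets one reduct-free statement serve both purposes. Their result also includes a refinement based on dependency components, which is not part of Redl's theorem and which we do not treat.

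Compared with Redl (2018), we need neither the special case of fully specified support sets nor the rule-merging result (his Proposition 2). The family enters only through (6), so it does not matter whether its members are partial or overlap.

**Conclusion and Outlook.** Inlining is correct because the core represents the source faithfully in classical models, and because it survives in the reduct whenever the inlined literal is true. It would be interesting to see whether other saturation encodings can be verified by isolating a core in the same way.

## Appendix A Proofs

**Proof of Lemma 1.**

(i) Since $x\in X^*$ iff $X\models\ell$, we have $X^*\models T|_{\ell\to x}$. Since $X'\subseteq X^*$, the rules $a\vee\bar a\leftarrow$ hold. If $X\models\ell$, then $X^*$ contains the heads of all rules (1) and (2). Otherwise $X^*=X'$ falsifies their bodies, by (6) and because $x\notin X'$.

(ii) The rules $a\vee\bar a\leftarrow$ give $X'\subseteq Z$. If $X\models\ell$, then (6) and (1) give $x\in Z$, and (2) gives $\overline I\subseteq Z$. Hence $X^*\subseteq Z$. Now let the body of $r\in T$ hold under $X$. As $X\models\ell$ implies $x\in Z$, the body of the corresponding rule of $T|_{\ell\to x}$ holds under $Z$. So $r$ has a head atom in $Z\cap A=X$. ∎

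**Proof of Theorem 1.** Write $Q=P_{[\ell]}$. Since $\hat Y\cap A=Y$, it suffices to prove the following two claims.

*Claim 1. Every answer set $W$ of $Q$ equals $\hat Y$, where $Y=W\cap A$.*

Rule (3) has the same models as $a\vee\bar a\leftarrow$, which implies (4). So $Q$ without rule (5) has the same models as $C(P)$. In particular $W\models C(P)$, and Lemma 1 gives $Y^*\subseteq W$ and $Y^*\models C(P)$.

Let $V=Y^*$ if $x\in W$, and $V=Y^*\cup\{\bar x\}$ otherwise. Then $V\subseteq W$, because $W$ satisfies (5). Also $V\models C(P)$, because $\bar x$ has no influence on $C(P)$. Rule (5) belongs to $fQ^W$ only if $x\notin W$, and then $V$ contains its head. Thus $V\models fQ^W$, and minimality gives $W=V$. It follows that $x\in W$ iff $x\in Y^*$ iff $Y\models\ell$, so $W=\hat Y$.

*Claim 2. A set $Y\subseteq A$ is an answer set of $P$ iff $\hat Y$ is an answer set of $Q$.*

Let $T=fP^Y$. Since $x\in\hat Y$ iff $Y\models\ell$, the rules that $P|_{\ell\to x}$ contributes to $fQ^{\hat Y}$ are exactly $T|_{\ell\to x}$.

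*Case $Y\not\models\ell$.* No body in $T$ has $\ell$ as a member, so $T|_{\ell\to x}=T$. The set $\hat Y=Y'\cup\{\bar x\}$ falsifies the bodies of (2) and (4), and by (6) those of (1). The other rules of the reduct are therefore (3) for $a\in I\setminus Y$, and (5). Their bodies hold in every subset of $\hat Y$, and their heads make up $\hat Y\setminus Y$. So the models of $fQ^{\hat Y}$ within $\hat Y$ are the sets $X\cup(\hat Y\setminus Y)$ with $X\subseteq Y$ and $X\models T$. The claim follows.

*Case $Y\models\ell$.* Here $\hat Y=Y^*$ contains $x$ but not $\bar x$. The programs $fQ^{\hat Y}$ and $C(T)$ have the same models within $Y^*$:

- The reduct omits (5) and keeps all rules (2) and (4).
- Within $Y^*$, rule (4) amounts to $a\vee\bar a\leftarrow$, which implies (3).
- A rule (1) missing from the reduct has a body atom outside $Y^*$, so it holds in all subsets of $Y^*$.

It remains to show that $Y$ is a minimal model of $T$ iff $Y^*$ is a minimal model of $C(T)$.

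($\Rightarrow$) Lemma 1(i) gives $Y^*\models C(T)$. Let $Z\subseteq Y^*$ be a model of $C(T)$, and let $X=Z\cap A\subseteq Y$. By Lemma 1(ii), $X\models T$ and $X^*\subseteq Z$. Minimality of $Y$ gives $X=Y$, hence $Z=Y^*$.

($\Leftarrow$) Lemma 1(ii) gives $Y\models T$. Let $X\subseteq Y$ be a model of $T$. By Lemma 1(i), $X^*\models C(T)$, and $X^*\subseteq Y\cup\overline I\cup\{x\}=Y^*$. Minimality of $Y^*$ gives $X^*=Y^*$, hence $X=Y$. ∎

**Proof of Corollary 1.** After each step, add its new atoms to $A$. They affect neither the values of the remaining external literals nor the matching of their support sets, so the remaining families stay complete. Theorem 1 therefore applies at every step, and the bijections compose. Each step removes one external literal and introduces none, which gives the last assertion. ∎
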